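\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\BL}{\mathbb L}
\newcommand{\BH}{\mathbb H}
\newcommand{\BX}{\mathbb X}
\newcommand{\BA}{\mathbb A}
\newcommand{\BF}{\mathbb F}
\newcommand{\DA}{\mathcal D(\BA)}
\newcommand{\bv}{\mathbf v}
\newcommand{\ve}{\mathbf v_{\mathrm e}}
\newcommand{\br}{\mathbf r}
\newcommand{\bc}{\mathbf c}
\newcommand{\es}{\mathbf e_*}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The minimal time for local exact control of the semilinear Euler equation on generic gas networks from one boundary node}
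\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gas transport governed by the isothermal semilinear Euler system is considered on a finite connected network, which may contain any number of cycles. One boundary node carries a control and all other boundary data are frozen. Let $T_*$ be twice the total pipe length divided by the speed of sound. For almost all network data that produce a steady state with nonzero flow in every pipe, the system is shown to be locally exactly controllable in $H^1$ near that state in every time $T>T_*$. Pointwise state constraints that hold strictly at the steady state are respected. For $T<T_*$ the reachable set is meagre, even with large controls. The controls obtained are of the order of the square root of the distance to the steady state. For an explicit network and a set of data of positive measure, this order is optimal and the linearized system is not exactly controllable in any time.
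\end{abstract}

\noindent{\bf Keywords:} exact boundary controllability, minimal control time, gas networks with cycles, isothermal Euler equation, return method, pointwise state constraints

\section{Introduction}

We ask how quickly a gas network can be brought exactly into a prescribed state if only one of its boundary nodes is operated. To fix ideas, consider first a single pipe $(0,L)$. The pressure $p$ and the flux $q$ obey
\begin{equation}\label{euler}
p_t+c^2q_x=0,\qquad q_t+p_x=-\beta\,\frac{q|q|}{p}-\gamma p ,
\end{equation}
where $c$ is the speed of sound, $\beta>0$ measures friction and $\gamma$ the slope. Let the inlet pressure be the control and freeze the outlet flux. Exchanging the roles of $t$ and $x$, one can join any two states near a steady flow in any time larger than $2L/c$. On a network this classical construction breaks down at the first branching, because the junction conditions do not determine how the flux splits.

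Bongarti and Hinterm\"uller \cite{BH} study \eqref{euler} on trees, with the aim of steering the gas from a steady state towards a target under box constraints on $(p,q)$. They obtain classical solutions, optimal controls and a stationarity system on a short horizon. Two questions remain behind that optimization problem: whether the target can be attained at all, and how long the horizon has to be. Both matter most for meshed networks with few actuators.

The existing theory suggests that exact steering is out of reach there. Constrained exact controllability of a semilinear pipeline model is proved in \cite{GHHH}. On networks, the classical results concern trees that are controlled at all boundary nodes but at most one \cite{Schmidt,LR}. The linear wave equation on a graph with a cycle is never exactly controllable from the boundary \cite{AI}; see \cite{ADJL} for a geometric characterization. One therefore adds controls inside the network \cite{AE}, or prescribes only nodal profiles \cite{ZLL}. With a single control, twice the total length is known as the critical time for weaker properties of linear string networks, such as spectral controllability \cite{DZ}. Recent work on the control of gas flow treats one pipe \cite{ZB}, two pipes joined by a compressor \cite{GHSZ}, or linearized dynamics \cite{BH2}.

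We show that the nonlinearity of the friction term changes this picture, and that using it costs no extra time. Let $T_*$ be twice the total pipe length divided by $c$. For steady states with nonzero flow in every pipe, our contributions are the following.
\begin{itemize}
\item[(i)] On every finite connected network and for almost all data, one boundary control gives local exact controllability in every time $T>T_*$.
\item[(ii)] For all data and every $T<T_*$, the set of reachable states is meagre. No smallness of the control is assumed here.
\item[(iii)] Statement (i) is out of reach of the linear test. For a network with seven pipes and data in a set of positive measure, the linearized system is never exactly controllable, and the square-root cost obtained in (i) is optimal.
\end{itemize}

Section \ref{s:model} describes the model, and Section \ref{s:main} states and discusses the results. Section \ref{s:lin} contains the linear analysis and Section \ref{s:nonlin} the proof of (i). Section \ref{s:opt} proves (ii) and (iii) and returns to the optimal control problem.

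\section{The semilinear Euler system on a network with cycles}\label{s:model}

Let $\mathcal G$ be a finite connected directed graph with vertex set $\mathcal V$ and pipes $e_1,\dots,e_m$. Cycles and parallel pipes are allowed, but the two ends of a pipe are distinct. The pipe $e_k$ is identified with $(0,L_k)$ and runs from the vertex $0_k$ to the vertex $l_k$. It has diameter $D_k$, and we put
\[
a_k=D_k^2,\qquad \ell=L_1+\dots+L_m,\qquad T_*=2\ell/c .
\]
On $e_k$ the pair $(p^k,q^k)$ solves \eqref{euler} with constants $\beta_k>0$ and $\gamma_k=(h_{l_k}-h_{0_k})/L_k$. Here $h_v$ is the gravitational potential at $v$ divided by $c^2$. We extend $h$ affinely along the pipes.

A vertex of degree one is a boundary vertex. It is an entry if its pipe starts there and an exit otherwise. At every other vertex $v$ we impose
\begin{equation}\label{junction}
p\ \text{is continuous at } v,\qquad \sum_{l_k=v}a_kq^k(t,L_k)=\sum_{0_k=v}a_kq^k(t,0).
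\end{equation}
The pressure is prescribed at entries and the flux at exits. We fix one boundary vertex $v_*$, of either type. Its datum is the control $\Phi\in H^1(0,T)$. All other boundary data are constant in time.

As in \cite{BH}, the reference state is a steady state $\ve=(\bar p,\bar q)$ with $\bar p>0$ and $\bar q^k>0$ for all $k$. Put $j_k=a_k\bar q^k$ and $\pi=e^{2h}\bar p^{\,2}$. The stationary equation reads $\pi'=-2\beta_k(\bar q^k)^2e^{2h}$, so that
\begin{equation}\label{steady}
\pi_{0_k}-\pi_{l_k}=2\beta_k(\bar q^k)^2\int_0^{L_k}e^{2h}\,dx .
\end{equation}

\begin{definition}
Fix a linear subspace of $\R^{\mathcal V}$ of admissible elevations, for instance $\{0\}$ or $\R^{\mathcal V}$. A {\bf configuration} is a tuple $(L,a,j,\pi,h)$ in which $L,a,j\in(0,\infty)^m$, the flows $j$ balance at the junctions, $\pi\in(0,\infty)^{\mathcal V}$ satisfies $\pi_{0_k}>\pi_{l_k}$ for all $k$, and $h$ is admissible. It determines $\beta$ through \eqref{steady}, and it determines $\ve$.
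\end{definition}

The configurations form a convex open subset $\mathcal C$ of a vector space, which we assume to be nonempty. The map from $\mathcal C$ to the physical data (lengths, diameters, friction coefficients, elevations and boundary values) is smooth and acts between spaces of equal dimension. A null set of configurations therefore corresponds to a null set of physical data.

\medskip
{\bf Notation.} $\BL^2$ and $\BH^1$ are the products over all pipes of $L^2(0,L_k)^2$ and $H^1(0,L_k)^2$. The subspace $\BX\subset\BH^1$ is defined by \eqref{junction} and the homogeneous boundary conditions at the boundary vertices other than $v_*$. A {\bf classical solution} is a solution $\bv=(p,q)$ in the Banach algebra
\[
\mathbf X_T=C([0,T];\BH^1)\cap C^1([0,T];\BL^2)
\]
with $\min p>0$. Its values lie in $\ve+\BX$. The steady value of the control is $\Phi^{\mathrm e}$. We write $L^2_c$ and $H^1_c$ for functions of time with compact support, $\hat\mu(s)=\int e^{-st}d\mu(t)$ for the Laplace transform, and $\mathbf 1=(1,\dots,1)\in\Z^m$.

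\section{Main results and discussion}\label{s:main}

\begin{theorem}[\bf Controllability above $T_*$]\label{main}
For almost every configuration and every $T>T_*$ there are $r_0,C>0$ with the following property. If $\bv_0,\bv_1\in\ve+\BX$ and
\[
r:=\|\bv_0-\ve\|_{\BH^1}+\|\bv_1-\ve\|_{\BH^1}\leqslant r_0,
\]
then some $\Phi\in H^1(0,T)$ generates a classical solution with $\bv(0)=\bv_0$, $\bv(T)=\bv_1$ and
\begin{equation}\label{cost}
\|\Phi-\Phi^{\mathrm e}\|_{H^1(0,T)}+\|\bv-\ve\|_{\mathbf X_T}\leqslant C\sqrt r .
\end{equation}
\end{theorem}

\begin{theorem}[\bf No controllability below $T_*$]\label{lower}
Take any configuration, any $T<T_*$ and any $\bv_0\in\ve+\BX$. The final states $\bv(T)$ of all classical solutions with $\bv(0)=\bv_0$ and $\Phi\in H^1(0,T)$ form a meagre subset of $\ve+\BX$.
\end{theorem}

\begin{proposition}[\bf Failure of the linear test]\label{example}
There is a network with seven pipes, and a set of configurations of positive measure, for which the system linearized at $\ve$ is not exactly controllable in $\BX$ by $H^1$ controls in any time. For these configurations, $C\sqrt r$ in \eqref{cost} cannot be replaced by $o(\sqrt r)$.
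\end{proposition}

We can now impose the target of the tracking problem in \cite{BH} as a hard constraint. We use controls in $H^1$ instead of $H^2$, which matches the regularity of the targets.

\begin{corollary}[\bf Optimal exact steering]\label{optimal}
In the setting of Theorem \ref{main}, prescribe on each pipe a compact box in $(0,\infty)\times\R$ whose interior contains the values of $\ve$. Let $\bv_d\in L^2(0,T;\BL^2)$ and $\sigma>0$. If $r$ is small enough, then
\[
\tfrac12\|\bv-\bv_d\|^2_{L^2(0,T;\BL^2)}+\tfrac\sigma2\|\Phi-\Phi^{\mathrm e}\|^2_{H^1(0,T)}
\]
attains its minimum among the classical solutions that join $\bv_0$ to $\bv_1$ and stay in the boxes.
\end{corollary}

\begin{remark}
Some configurations must be excluded in Theorem \ref{main}. If two parallel pipes have identical data, every solution starting from $\ve$ takes the same values on both. We do not decide the case $T=T_*$, and we do not estimate $r_0$ and $C$.
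\end{remark}

The proof of Theorem \ref{main} follows Coron's return method and power series expansion \cite{Coron}, with a final step in the spirit of Avakov's $2$-regularity \cite{Avakov}. Nonlinear terms have been used to recover infinitely many directions for parabolic equations \cite{BM} and for internally controlled coupled waves \cite{Zhang}. Here we send into the network a small oscillating wave that disappears again before time $T$. It modulates the friction felt by all other waves.

The difficulty is that such a wave needs the whole time $T_*$ to enter and leave, so only a window of length $T-T_*$ remains for shaping it. Two facts make an arbitrarily short window sufficient. First, the high-frequency waves that are invisible from $v_*$ satisfy a difference equation with arbitrarily small total delay (Lemma \ref{thin}). This rests on a counting argument of the kind used for underdetermined differential operators by Gromov \cite{Gromov}; see also \cite{CL}. Second, friction disperses a wave differently along different routes, which lets us tell the routes apart (Proposition \ref{key}).

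The linear tools also have precedents. The convolution calculus is related to that of \cite{DZ}, and the rank conditions are of the Hautus type studied in \cite{CFMS}. The compactness of the coupling between opposite waves goes back to \cite{NRL}. Lemma \ref{codim} is akin to the generic non-vanishing of eigenfunctions on graphs \cite{BL}.

\section{Linear analysis}\label{s:lin}

Replacing $t$, $q$, $\beta$ by $ct$, $cq$, $\beta/c^2$, we assume from now on that $c=1$. Thus $T_*=2\ell$.

\subsection{Waves along arcs}

Each pipe gives two oppositely directed {\bf arcs} $b$ and $\bar b$. We write $o(b)$ for the origin of $b$, and $k(b)$ for the index of its pipe; also $L_b=L_{k(b)}$ and $a_b=a_{k(b)}$. On $b$, the coordinate $x$ is the distance from $o(b)$. The arc leaving $v_*$ is $b_*$, and $\es\in\R^{2m}$ is the corresponding unit vector.

With the upper sign if $b$ follows the steady flow, put
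\[
P=p-\bar p,\quad Q_b=\pm(q-\bar q),\quad u_b=\pm\frac{\bar q}{\bar p},\quad \kappa_b=\pm\frac{\beta}{\bar p},\quad d=\frac{\beta\bar q}{\bar p}>0,\quad w=e^{2h}\bar p .
\]
The weight $w$ is continuous at the junctions. As long as $q>0$, system \eqref{euler} is equivalent to
\begin{equation}\label{dev}
\partial_tP+\partial_xQ_b=0,\qquad \partial_tQ_b+\partial_xP+\frac{w'}wP+2dQ_b=-\frac{\kappa_bW_b^2}{1+P/\bar p},\qquad W_b:=Q_b-u_bP .
\end{equation}
The waves $R_b=P+Q_b$ satisfy $2W_b=(1-u_b)R_b-(1+u_b)R_{\bar b}$. Here and below, $R_{\bar b}$ is evaluated at the same physical point. The linear part of \eqref{dev}, with sources $f$ and injections $g$, takes the form
\begin{equation}\label{waves}
(\partial_t+\partial_x)R_b+m_bR_b+\tilde m_bR_{\bar b}=f_b,\qquad R_b(t,0)=\sum_{b'}S_{bb'}R_{b'}(t,L_{b'})+g_b(t),
\end{equation}
with $m_b=w'/(2w)+d$ and $\tilde m_b=w'/(2w)-d$. The entry $S_{bb'}$ vanishes unless $b'$ ends at $v=o(b)$. At a junction $v$ it equals
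\[
S_{bb'}=\frac{2a_{b'}}{\sum_{o(b'')=v}a_{b''}}-\delta_{b'\bar b},
\]
while $S_{b\bar b}=-1$ at an entry and $S_{b\bar b}=1$ at an exit. The scattering at each vertex is an involution, so $S$ is invertible. The control is the injection $g=\varphi\es$ with $\varphi=\pm2(\Phi-\Phi^{\mathrm e})$.

\begin{lemma}\label{basic}
Consider \eqref{waves} on a bounded time interval, with arbitrary bounded coefficients $m_b,\tilde m_b$.
\begin{itemize}
\item[(a)] For initial data, $f$ and $g$ in $L^2$, the problem is well posed in $C_t\BL^2$ in both time directions, with traces in $L^2$. The solution operator depends continuously in norm on the coefficients in $L^\infty$.
\item[(b)] For zero initial data and $g=0$, one has $\|R\|_{L^\infty}\leqslant C\sup_{b,t}\int|f_b(t+x,x)|\,dx$.
\item[(c)] Let the coefficients be independent of time. Compatible data $R(0)\in\BH^1$, $g\in H^1$, $f\in H^1_t\BL^2$ are mapped boundedly to solutions in $\mathbf X_T$ with traces in $H^1$.
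\end{itemize}
\end{lemma}
\begin{proof}
During a time step shorter than $\min_kL_k$, a characteristic meets at most one vertex. Integration along characteristics gives an integral equation which, for short steps, is a contraction both in $C_t\BL^2$ and in $L^\infty$. Iteration and Duhamel's formula give (a) and (b). For (c), apply (a) to the differentiated data, integrate in time, and recover $\partial_xR$ from the equation.
\end{proof}

Call a source that depends linearly on a function $y\in L^2$ {\bf negligible} if the supremum in (b) is at most $C\|y\|_{L^2}$. This holds if $|f_b|\leqslant C\|y\|_{L^2}$. It also holds if $|f_b(t,x)|\leqslant C|y(t+x+t_0)|$, that is, for waves travelling against $b$. A negligible source contributes to the final state an operator that is bounded from $L^2$ to $L^\infty$. As an operator into $\BL^2$ it is Hilbert--Schmidt, hence compact.

We return to the coefficients of \eqref{dev}. For $f=0$ and $g=0$ the solutions form a group $e^{t\BA}$ on $\BL^2$. The domain $\DA$ consists of the elements of $\BX$ that satisfy the homogeneous condition at $v_*$. If $f$ and $g$ have compact support in time, the solution that vanishes for $t\ll0$ equals $e^{t\BA}\br$ for $t\gg0$. We define
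\[
\Gamma(g,f)=\br,\qquad \Gamma g=\Gamma(g,0).
\]
For data that are $H^1$ in time, $\Gamma(g,f)\in\DA$ and $\BA\Gamma(g,f)=\Gamma(g',\partial_tf)$.

\subsection{Trajectories with compact support}

Until the end of Section \ref{s:nonlin} we assume that
\begin{equation}\label{G1}
L_1,\dots,L_m\ \text{are rationally independent, and } S_{b\bar b}\neq0 \text{ for all } b .
\end{equation}
This excludes a null set. Let $\mathfrak P$ be the convolution algebra of compactly supported measures that consist of finitely many atoms and a piecewise smooth density, with atoms and break points among the points $n\cdot L$, $n\in\Z^m$. Writing $z^n$ for $\delta_{n\cdot L}$, we view the atomic part $\mu^0$ of $\mu\in\mathfrak P$ as a Laurent polynomial. The map $\mu\mapsto\mu^0$ is a ring homomorphism.

Let $\rho_b(x)=\exp(-\int_0^xm_b)$. By Riemann's method, a solution of the homogeneous equations on a pipe is obtained from its Cauchy data $(R_b,R_{\bar b})$ at $x=0$ by convolution in time with
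\begin{equation}\label{riemann}
\mathcal T_b(x)=\operatorname{diag}\Big(\rho_b(x)\,\delta_x,\ \frac{\rho_{\bar b}(L_b-x)}{\rho_{\bar b}(L_b)}\,\delta_{-x}\Big)+K_b(x,t)\,1_{|t|\leqslant x}\,dt .
\end{equation}
The kernel $K_b$ solves a Goursat problem. Successive approximation shows that it is smooth on the closed triangle, and that it and its derivatives depend analytically on the parameters of the pipe.

Given Cauchy data $\bc(t)\in\R^{2m}$ at the starting points of the $m$ pipes, \eqref{riemann} produces a solution of \eqref{waves} with $f=0$ and with an injection $g=N*\bc$. This defines $N\in\mathfrak P^{2m\times2m}$. We record two consequences.
\begin{itemize}
\item[($\Gamma1$)] $\Gamma(N*\bc)=0$ for $\bc\in L^2_c$, because the solution has compact support in time.
\item[($\Gamma2$)] There is a bounded interval $I_0$ such that $\Gamma$ maps $L^2(I_0)^{2m}$ onto $\BL^2$, and $H^1_0(I_0)^{2m}$ onto $\DA$. Indeed, let $\bc$ be the Cauchy data of $e^{t\BA}\br$, and let $\chi$ be a smooth step from $0$ to $1$. Then $\br=\Gamma(N*(\chi\bc))$.
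\end{itemize}

Let $\Delta=\det N$, and let $\Psi$ be the measure-valued solution with Cauchy data $\operatorname{adj}(N)\es$. For scalar $y\in L^2_c$, the function $R^y=\Psi*y$ solves \eqref{waves} with $f=0$ and $g=(\Delta*y)\es$. It is thus a trajectory of the linearized control system. By \eqref{G1}, the shortest path from $v_*$ to a vertex $v$ is unique. We denote by $n(v)\in\Z^m$ the indicator vector of its pipes minus $\mathbf 1$.

\begin{lemma}\label{flat}
The measures $\Delta$ and $\Psi(x)$ are supported in $[-\ell,\ell]$, and $\Delta$ has nonzero atoms at $\pm\ell$. Uniformly in $(t,x)$,
\begin{equation}\label{principal}
R^y_b(t,x)=\rho_b(x)\,(\psi_b*y)(t-x)+O(\|y\|_{L^2}),\qquad \psi_b=\sum_{n\in\{-1,0,1\}^m}\psi_{b,n}z^n .
\end{equation}
Among the $n$ with $\psi_{b,n}\neq0$, the one that minimizes $n\cdot L$ is $n(o(b))$.
\end{lemma}
\begin{proof}
Each component of $\Psi(x)$ is the determinant of $N$ with the row $b_*$ replaced by an evaluation at $x$. By the Cauchy--Binet formula, these determinants and $\Delta$ are linear combinations of products with one factor for each pipe. The factor is a $2\times2$ minor formed from a row of some $\mathcal T_b(x')$ and a row of some $\mathcal T_b(x'')$. Up to sign, it is $\det\mathcal T_b(x')$ times an entry of the transfer matrix from $x'$ to $x''$. By Liouville's formula $\det\mathcal T_b(x')$ is a multiple of $\delta_0$. Hence the factor is supported in $[-L_b,L_b]$, which proves the claim on supports.

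Let $\mathsf Z=\operatorname{diag}(\rho_b(L_b)z_{k(b)})$. For an arc directed against the flow, the Cauchy datum is the value at its end. So $N^0$ is obtained from $\mathrm{Id}-S\mathsf Z$ by dividing the columns of these $m$ arcs by $\rho_b(L_b)z_{k(b)}$. With a constant $C_0\neq0$, this gives
\begin{equation}\label{walks}
\Delta^0=C_0z^{-\mathbf 1}\det(\mathrm{Id}-S\mathsf Z),\qquad \psi=C_0z^{-\mathbf 1}\operatorname{adj}(\mathrm{Id}-S\mathsf Z)\es=\Delta^0\sum_{i\geqslant0}(S\mathsf Z)^i\es ,
\end{equation}
where the last series is formal. The coefficients of $z^{\pm\mathbf 1}$ in $\Delta^0$ are nonzero because $S$ is invertible. Formula \eqref{principal} follows from \eqref{riemann}, since all densities are bounded. Component $b$ of the series is a sum over the walks from $v_*$ to $o(b)$. The shortest walk has a nonzero coefficient by \eqref{G1}.
\end{proof}

\begin{lemma}[\bf Division]\label{division}
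Let $\mu\in\mathfrak P$ have nonzero atoms at both ends of the convex hull of its support, and let $I$ be an open interval longer than this hull. Every $g\in L^2_c$ can be written as $g=\mu*g_1+g_2$ with $g_1\in L^2_c$ and $\operatorname{supp}g_2\subset I$. For $g$ supported in a fixed bounded interval, $g_1$ is supported in a fixed bounded interval, and $g\mapsto(g_1,g_2)$ is linear and bounded both in $L^2$ and in $H^1$.
\end{lemma}
\begin{proof}
Let the hull be $[0,t_1]$, and choose $[t_0,t_0+t_1+\delta]\subset I$ with $\delta>0$. Neumann series in exponentially weighted norms give convolution inverses $\mu_+$ and $\mu_-$ of $\mu$, supported in a right and in a left half-line respectively. Let $\chi$ be smooth, with $\chi=1$ before $t_0$ and $\chi=0$ after $t_0+\delta$. Put
\[
g_1=\chi\,\big(\mu_+*(\chi g)\big)+(1-\chi)\,\big(\mu_-*((1-\chi)g)\big).
\]
Then $g_1$ has compact support, and $\mu*g_1=g$ outside $[t_0,t_0+t_1+\delta]$.
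\end{proof}

Since $\Delta\,\mathrm{Id}=N\operatorname{adj}N$, property ($\Gamma1$) and division by $\Delta$ give the following fact.
\begin{itemize}
\item[($\Gamma3$)] Let $T>2\ell$. For each $\varphi\in L^2_c$ there is $\tilde\varphi$ supported in $(0,T)$ with $\Gamma(\varphi\es)=\Gamma(\tilde\varphi\es)$, and the bounds of Lemma \ref{division} hold.
\end{itemize}

\subsection{Generic rank conditions}

Take Laplace transforms in the linear part of \eqref{dev}, rescale each pipe to $[0,1]$, and put $U=w\hat P$ and $M=a_k\hat Q$. Then
\begin{equation}\label{ode}
U'=-(Y_k+r_k)\,wM,\qquad M'=-X_kU/w,\qquad\text{where } (X_k,Y_k)=s\,(a_kL_k,\ L_k/a_k)
\end{equation}
and $r_k=2dL_k/a_k$. By \eqref{steady}, the functions $w$ and $r_k$ on $[0,1]$ depend only on $(j,\pi,h)$. We now regard $(X,Y)\in\C^{2m}$ as an independent parameter.

Let $\mathcal H$ be a set of pipes and $v$ one of its vertices. A solution of \eqref{ode} on $\mathcal H$ is {\bf free at $v$} if $U$ is continuous at $v$ and the homogeneous vertex conditions, formed with the pipes of $\mathcal H$, hold at all other vertices. It is {\bf hidden at $v$} if, in addition, $U(v)=0$ and the fluxes balance at $v$.

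The form $\sum_k[U\tilde M-\tilde UM]_0^1$ is symplectic on the end values, and the solutions form a Lagrangian subspace. The conditions for being hidden define an isotropic subspace of dimension $2|\mathcal H|-1$. Its orthogonal is defined by the conditions for being free. Therefore
\begin{equation}\label{count}
\dim\{\text{solutions free at }v\}=\dim\{\text{solutions hidden at }v\}+1 .
\end{equation}
In particular, the matrix $[\hat N(s),\es]$ has rank less than $2m$ exactly when the whole network carries a nonzero solution hidden at $v_*$.

\begin{lemma}\label{codim}
Let $w>0$ and $r_k\geqslant0$ be continuous. The set $\mathcal Z$ of all $(X,Y)\in\C^{2m}$ for which a nonzero solution is hidden at $v_*$ is analytic, of codimension at least two.
\end{lemma}
\begin{proof}
The set is defined by minors, so it is analytic. Suppose that it contains a connected complex hypersurface $\mathcal Y$. Shrinking $\mathcal Y$, we find a holomorphic family $\zeta$ of nonzero hidden solutions whose support is a fixed set $\mathcal H$ of pipes. The pipe at $v_*$ is not in $\mathcal H$, so some junction $v$ meets both $\mathcal H$ and its complement. Then $\zeta$, viewed on $\mathcal H$, is hidden at $v$. Its flux at $v$ is nonzero on each pipe of $\mathcal H$ at $v$, so there are at least two such pipes. We orient them away from $v$.

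Let $\chi=(\tilde U,\tilde M)$ be a solution on $\mathcal H$ that is free at $v$. Differentiate $\zeta=(U,M)$ along a tangent vector $(\dot X,\dot Y)$ of $\mathcal Y$. Green's formula gives
\[
0=\sum_{e_k\in\mathcal H}[\dot U\tilde M-\tilde U\dot M]_0^1=\sum_{e_k\in\mathcal H}\int_0^1\big(\dot X_kU\tilde U/w-\dot Y_kwM\tilde M\big)=:\sum_{e_k\in\mathcal H}\Lambda^k_\chi(\dot X_k,\dot Y_k).
\]
So the covector $\Lambda_\chi=(\Lambda^k_\chi)_k$ lies in the conormal line of $\mathcal Y$.

For a pipe $e_k\in\mathcal H$ at $v$, let $J_k(X_k,Y_k)$ be the Jacobian determinant of the end value $(U,M)(1)$ of the solution with initial value $(0,1)$. On $e_k$, $\zeta$ is a nonzero multiple of this solution. Green's formula on $e_k$ alone therefore shows that, where $J_k\neq0$, we have $\Lambda^k_\chi=0$ only if $\chi=0$ on $e_k$. Moreover $J_k\not\equiv0$. Indeed, at $X_k=0$ and for large $Y_k>0$ one has $M\equiv1$ and
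\[
\partial_YM(1)=0,\qquad\partial_YU(1)=-\int_0^1w\neq0,\qquad\partial_XM(1)=-\int_0^1U/w\neq0 .
\]

Suppose that one of these $J_k$ vanishes on $\mathcal Y$. Near a generic point, $\mathcal Y$ is then a cylinder over a curve in the variables $(X_k,Y_k)$, and its conormal has no other component. For a second pipe $e_{k'}\in\mathcal H$ at $v$ we have $J_{k'}\neq0$ generically on this cylinder. Hence $\Lambda^{k'}_\zeta\neq0$, which is impossible.

So all these $J_k$ are nonzero at some point of $\mathcal Y$, and there $\Lambda_\zeta$ spans the conormal line. By \eqref{count}, some $\chi$ is free but not hidden at $v$. Subtracting a multiple of $\zeta$, we may assume $\Lambda_\chi=0$. Then $\chi$ vanishes on all pipes at $v$, so it is hidden at $v$. This is a contradiction.
\end{proof}

\begin{proposition}\label{ranks}
Almost every configuration has the following properties.
\begin{itemize}
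\item[(R1)] The matrix $[\hat N(s),\es]$ has rank $2m$ for every $s\in\C$.
\item[(R2)] The ideal $\mathfrak J$ of Laurent polynomials generated by the maximal minors of $[N^0(z),\es]$ has a zero set of codimension at least two in $(\C\setminus\{0\})^m$.
\end{itemize}
\end{proposition}
\begin{proof}
We use two standard facts. An analytic set is a countable union of manifolds on which a given holomorphic map has constant rank. A complex submanifold of $\C^n$ of positive codimension meets $\R^n$ in a null set.

Fix $(j,\pi,h)$. By Lemma \ref{codim}, the cone $\{s^{-1}(X,Y):s\neq0,\ (X,Y)\in\mathcal Z\}$ lies in countably many submanifolds of positive codimension. For almost every $(L,a)$ it therefore misses the point $(a_kL_k,L_k/a_k)_k$. With Fubini's theorem this gives (R1) for $s\neq0$. For $s=0$, a hidden solution satisfies $0=\sum_k[U\overline M]_0^1=-\sum_k\int r_kw|M|^2$. So $M=0$, and $U$ is constant, hence zero.

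For (R2), put $\delta_k=\int_0^{L_k}d\,dx$. Conjugation by $\operatorname{diag}(w(o(b))^{1/2})$ turns $S\mathsf Z$ into $S\operatorname{diag}(\tilde z_{k(b)})$, where
\begin{equation}\label{lossless}
\tilde z_k=e^{-\delta_k}z_k .
\end{equation}
Write $\tilde z_k=e^{-\sigma_k}$ with $\sigma_k\neq0$. The rank of $[N^0(z),\es]$ drops exactly when \eqref{ode} with $w=1$, $r_k=0$ and $(X_k,Y_k)=(a_k\sigma_k,\sigma_k/a_k)$ has a nonzero solution hidden at $v_*$. The change of variables $(a,\sigma)\mapsto(X,Y)$ is locally biholomorphic, so these $(a,\sigma)$ form a set of codimension at least two. Applying the two facts to the projection onto $a$, we see that its fibre over almost every real $a$ has codimension at least two.
\end{proof}

\begin{lemma}\label{dense}
If (R1) holds and $T>2\ell$, then $\{\Gamma(\varphi\es):\varphi\in H^1_0(0,T)\}$ is dense in $\DA$.
\end{lemma}
\begin{proof}
Let a continuous functional annihilate this space. Its composition with $\Gamma$ is a vector distribution $\xi$. By ($\Gamma1$) and ($\Gamma3$), $\xi$ annihilates $N*\bc+\varphi\es$ for all test functions $\bc$ and $\varphi$. By Cramer's rule, each component of $\xi$ annihilates $\mu*C_c^\infty$ for every maximal minor $\mu$ of $[N,\es]$.

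The smooth functions with this last property form a closed translation-invariant subspace of $C^\infty(\R)$. By (R1) it contains no exponential $e^{-st}$. Schwartz's theorem \cite{Schwartz} states that every nonzero closed translation-invariant subspace of $C^\infty(\R;\C)$ contains an exponential. Hence all mollifications of $\xi$ vanish, and the functional is zero by ($\Gamma2$).
\end{proof}

\begin{lemma}[\bf Short relations]\label{thin}
If (R2) holds and $\delta>0$, then $\mathfrak J$ contains a nonzero real $\mu=\sum\mu_nz^n$ whose atoms $n\cdot L$ lie in an interval of length $\delta$.
\end{lemma}
\begin{proof}
The quotient by $\mathfrak J$ has Krull dimension at most $m-2$. So the monomials with $n\in\{0,\dots,K\}^m$ span a space of dimension $O(K^{m-2})$ modulo $\mathfrak J$. Their $(K+1)^m$ values $n\cdot L$ lie in $[0,K\ell]$. Hence some interval of length $\delta$ contains at least $(K+1)^m/(1+K\ell/\delta)$ of these values. For large $K$ the corresponding monomials are linearly dependent modulo $\mathfrak J$.
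\end{proof}

\section{Semilinear analysis}\label{s:nonlin}

\subsection{The quadratic term}

Let $W^y_b$ be the function $W_b$ of the trajectory $R^y$. The quadratic part of \eqref{dev} leads to the symmetric bilinear map
\[
B(y_1,y)=\Gamma\big(0,(-\kappa_bW^{y_1}_bW^y_b)_b\big).
\]
The change that $R^{y}$ causes in the attenuation along the characteristic entering $b$ at time $t$ is
\begin{equation}\label{alpha}
(\alpha_b*y)(t):=\int_0^{L_b}\kappa_b(x)(1-u_b(x))\,W^{y}_b(t+x,x)\,dx .
\end{equation}
Inserting \eqref{riemann}, we see that $\alpha_b$ is obtained from the Cauchy data of $\Psi$ at $o(b)$ by convolution with an atom at $0$ and a smooth density on $[-2L_b,0]$. Thus $\alpha_b\in\mathfrak P$.

\begin{lemma}\label{symbol}
Let $y_1\in C_c^\infty(\R)$ and let $I$ be a bounded interval. Up to a compact operator from $L^2(I)$ to $\BL^2$,
\[
2B(y_1,y)=-\Gamma\big(((\alpha_b*y_1)(\psi_b*y))_b\big).
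\]
\end{lemma}
\begin{proof}
By \eqref{principal}, the source $-2\kappa_bW_b^{y_1}W^y_b$ differs by a negligible source from
\[
f_b(t,x)=-\kappa_b(1-u_b)W_b^{y_1}(t,x)\,\rho_b(x)\,(\psi_b*y)(t-x).
\]
Define
\[
\tilde R_b(t,x)=\rho_b(x)\,(\psi_b*y)(t-x)\int_x^{L_b}\big(\kappa_b(1-u_b)\big)(x')\,W_b^{y_1}(t-x+x',x')\,dx' .
\]
This function vanishes at $x=L_b$. It solves \eqref{waves} with injection $g_b=(\alpha_b*y_1)(\psi_b*y)$ and source $f_b+\tilde m_b\tilde R_{\bar b}$. Since it has compact support in time, $\Gamma$ vanishes on these data. The source $\tilde m_b\tilde R_{\bar b}$ is negligible, and the claim follows.
\end{proof}

In a short window we can only exploit the local behaviour of $\alpha_b$ near the atoms of $\psi_b$. Define the {\bf jet} of $\mu\in\mathfrak P$ at $n\cdot L$ as the formal series
\[
\mu_{[n]}(s)=\mu(\{n\cdot L\})+\sum_{i\geqslant0}\big(\text{jump at $n\cdot L$ of the $i$th derivative of the density}\big)\,s^{-i-1}.
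\]
Integration by parts gives the asymptotic expansion $\hat\mu(s)\sim\sum_ne^{-s\,n\cdot L}\mu_{[n]}(s)$ as $s\to\mathrm i\infty$. This expansion determines the jets, and it is multiplicative.

Let $A_{b,n}=\sum_{i\geqslant0}A^i_{b,n}s^{-i}$ be the jet of $\alpha_b$ at $n\cdot L$, for $n\in\{-1,0,1\}^m$. The measure $\alpha_b$ is a polynomial in measures attached to single pipes. Multiplying out their jets defines each $A^i_{b,n}$ as a real-analytic function on all of $\mathcal C$. As $\mathcal C$ is connected, almost every configuration satisfies the next condition.
\begin{itemize}
\item[(R3)] Every subfamily of $(A_{b,n})$ has the largest rank that it attains on $\mathcal C$, and the numbers $d_k^0=a_k(\pi_{0_k}-\pi_{l_k})/(2j_kL_k)$ are pairwise distinct.
\end{itemize}

\begin{proposition}\label{key}
Assume (R3), and define row vectors of Laurent polynomials by
\[
O_i(z)=\Big(\sum_n\psi_{b,n}A^i_{b,n}z^n\Big)_b,\qquad i\geqslant0 .
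\]
If $z\in(\C\setminus\{0\})^m$ and $\zeta\in\C^{2m}$ satisfy $O_i(z)\zeta=0$ for all $i$, then $\zeta=0$.
\end{proposition}
\begin{proof}
Suppose that $\zeta\neq0$. Put $\Xi_{b,n}=\zeta_b\psi_{b,n}z^n$, and let $\mathcal S$ be the support of $\Xi$. Then
\begin{equation}\label{relation}
\sum_{(b,n)\in\mathcal S}\Xi_{b,n}A_{b,n}=0 .
\end{equation}
Among the origins of arcs with $\zeta_b\neq0$, let $v$ be the one nearest to $v_*$. By Lemma \ref{flat} and \eqref{G1},
\begin{equation}\label{first}
n\cdot L\geqslant n(v)\cdot L\ \text{ on }\mathcal S,\quad\text{with equality only if } n=n(v)\text{ and }o(b)=v .
\end{equation}
Moreover, equality does occur. We shall contradict this by deforming the network into one with constant coefficients.

\emph{Step 1: the deformation.} Consider the configurations
\[
(L,\ a,\ \eps j,\ 1-\eps+\eps\pi,\ \eps h)\in\mathcal C,\qquad 0<\eps\leqslant1 .
\]
By \eqref{steady}, the functions $w$, $d$, $u_b$ and $\eps\kappa_b$ extend holomorphically in $\eps$ to a neighbourhood of $[0,1]$. Their Taylor coefficients at $\eps=0$ are polynomials in $x$. At $\eps=0$ we have $w=1$, $u_b=0$ and $d=d_k^0$ on $e_k$, and $\eps\kappa_b$ is a nonzero constant. Consequently $\eps\alpha_b$ and the coefficients of its jets are holomorphic in $\eps$. The break points do not move, so taking jets commutes with differentiation in $\eps$.

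By (R3), the rank of $(A_{b,n})_{\mathcal S}$ along the curve never exceeds its value at $\eps=1$. Cramer's rule therefore extends \eqref{relation} along the curve, with coefficients $\Xi_{b,n}(\eps)$, $(b,n)\in\mathcal S$, that are meromorphic near $[0,1]$ and take the given values at $\eps=1$.

\emph{Step 2: separation of routes.} For large $|s|$ put
\[
\nu_k=s\sqrt{1+2d_k^0/s},\qquad Z_k=e^{-\nu_kL_k},\qquad\theta_k=e^{-(\nu_k-s)L_k},\qquad\BF=\C(s,\nu_1,\dots,\nu_m).
\]
The $\theta_k$ are holomorphic at $s=\infty$, and the elements of $\BF$ are meromorphic there. At $\eps=0$, the transformed equations on $e_k$ have the solutions $(\hat P,\hat Q_b)=(1,\pm s/\nu_k)e^{\mp\nu_kx}$. By variation of constants, every Taylor coefficient in $\eps$ of $\hat\Psi(s,x)$ on $e_k$ is a finite sum of terms $x^ie^{\pm\nu_kx}Z^n$ with coefficients in $\BF$. Integration in
\[
\hat\alpha_b=\int_0^{L_b}\kappa_b(1-u_b)\hat W_b\,e^{sx}\,dx
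\]
then gives
\[
\eps\hat\alpha_b=\sum_n\big(G_{b,n}+e^{sL_b}\tilde G_{b,n}\big)Z^n,\qquad G_{b,n},\tilde G_{b,n}\in\BF[[\eps]],
\]
where the sum is finite at each order in $\eps$. Let $\mathbf 1_b\in\Z^m$ be the unit vector of the pipe of $b$. Since $Z^n=e^{-s\,n\cdot L}\theta^n$, we obtain
\begin{equation}\label{graded}
\eps A_{b,n}=G_{b,n}\,\theta^n+\tilde G_{b,n+\mathbf 1_b}\,\theta^{n+\mathbf 1_b}.
\end{equation}

The monomials $\theta^n$ are linearly independent over $\BF$. Otherwise, differentiating a shortest relation would show that $\theta^n\in\BF$ for some $n\neq0$. The exponent of $\theta^n$ is an algebraic function, and it is not constant because the branch points $-2d_k^0$ are distinct. It has a pole on its Riemann surface, so its exponential is not algebraic.

Insert \eqref{graded} into \eqref{relation}, expand at $\eps=0$, and collect the terms containing $\theta^{n(v)}$. By \eqref{first}, no $\tilde G$ contributes. Thus
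\begin{equation}\label{atv}
\sum_{o(b)=v}\Xi_{b,n(v)}(\eps)\,G_{b,n(v)}=0\quad\text{in }\BF((\eps)).
\end{equation}

\emph{Step 3: the first arrival at $v$.} We claim that at $\eps=0$ the elements $G_{b,n(v)}$ with $o(b)=v$ are linearly independent over $\C$. At $\eps=0$ we have $\hat W_b=\hat Q_b$ and
\[
\partial_x\big((\hat P+\hat Q_b)e^{sx}\big)=-2d^0_{k(b)}\hat Q_be^{sx}.
\]
Hence $G_{b,n}$ is a nonzero constant times the coefficient of $Z^n$ in the value of $\hat P+\hat Q_b$ at $o(b)$.

Expand $\hat\Psi$ in the waves $(1,s/\nu_k)e^{-\nu_kx}$ along the arcs. Their amplitudes scatter by the matrix $S$ with $a_k$ replaced by $a_ks/\nu_k$. The computation leading to \eqref{walks} applies over $\BF$, with $\mathsf Z=\operatorname{diag}(Z_{k(b)})$. So the coefficient of $Z^{n(v)}$ at $v$ comes from the shortest path alone. If $v=v_*$, it consists of one nonzero outgoing wave. Otherwise it is the scattering of one nonzero wave that arrives through the last pipe $e_{k_0}$ of that path.

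If $v$ is a boundary vertex, there is one arc $b$. The value of $\hat P+\hat Q_b$ is a nonzero multiple of $1+s/\nu_{k(b)}$, $s/\nu_{k(b)}$ or $1$, and the claim holds. If $v$ is a junction, the values are a common nonzero factor times
\[
1+\frac s{\nu_k}\quad(k\neq k_0),\qquad\qquad1-\sum_{k\neq k_0}\frac{a_k}{a_{k_0}}\,\frac s{\nu_k},
\]
where $k$ runs over the pipes at $v$. The functions $1$ and $s/\nu_k$ are linearly independent over $\C$, because their singularities differ. In a vanishing combination of the displayed functions, the coefficients must therefore be proportional to the $a_k$ and must sum to zero. They all vanish, which proves the claim.

The lowest order in $\eps$ of \eqref{atv} now shows that $\Xi_{b,n(v)}(\eps)\equiv0$ whenever $o(b)=v$. At $\eps=1$ this contradicts the fact that equality occurs in \eqref{first}.
\end{proof}

\subsection{The reference trajectory}

\begin{proposition}\label{pump}
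Assume (R1)--(R3) and let $T>2\ell$. There are an open interval $I\subset(\ell,T-\ell)$ and $y_1\in C_c^\infty(I)$ such that
\[
\mathcal L(\varphi,y)=\Gamma(\varphi\es)+2B(y_1,y)
\]
maps $H^1_0(0,T)\times H^1_0(I)$ onto $\DA$.
\end{proposition}
\begin{proof}
In this proof Laurent polynomials act by $(z^n\xi)(t)=\xi(t+n\cdot L)$, which is the transpose of convolution.

\emph{Step 1: choice of $y_1$.} By Proposition \ref{key}, the maximal minors of the matrix with rows $O_i$ have no common zero. The Nullstellensatz and Cramer's rule give $K\in\mathbb N$ and columns $V_i$ of Laurent polynomials with
\begin{equation}\label{left}
\sum_{i=0}^KV_i(z)O_i(z)=\mathrm{Id}.
\end{equation}
The atoms and break points of all $\alpha_b$ and $\psi_b$ form a finite set. Take $I$ shorter than the distance between any two of its points. For $1\leqslant l\leqslant K+1$, choose $\chi_l,\tilde\chi_l\in C_c^\infty(I)$, all with disjoint supports, that equal one near nondegenerate closed intervals $I_l$ and $\tilde I_l$ respectively.

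Lemma \ref{thin} gives a nonzero real $\mu\in\mathfrak J$ whose support is shorter than each of these intervals. We transpose Lemma \ref{division}. For every bounded interval $I'$ there are a bounded interval $I''$ and a constant $C$ such that
\begin{equation}\label{transfer}
\|g\|_{L^2(I')}\leqslant C\big(\|g\|_{L^2(I_l)}+\|\mu(z)g\|_{L^2(I'')}\big)\qquad\text{for all } g\in L^2_{\rm loc}(\R),
\end{equation}
and likewise with $\tilde I_l$. Put
\[
y_1(t)=\sum_{l=1}^{K+1}\big(\chi_l(t)\cos(l\omega t)+\tilde\chi_l(t)\sin(l\omega t)\big),\qquad\eta=\max_k|e^{\mathrm i\omega L_k}-1| .
\]
By Dirichlet's approximation theorem, we can take $\omega$ arbitrarily large and, at the same time, $\eta$ arbitrarily small. Integration by parts shows that, for $\psi_{b,n}\neq0$ and uniformly for $t\in I_l$,
\begin{equation}\label{local}
(\alpha_b*y_1)(t+n\cdot L)=\operatorname{Re}\Big(e^{\mathrm il\omega t}\sum_{i=0}^KA^i_{b,n}(\mathrm il\omega)^{-i}\Big)+O(\omega^{-K-1}).
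\end{equation}
The same holds on $\tilde I_l$ with the imaginary part. Indeed, by the choice of $I$, the only singular point of $\alpha_b$ that can contribute is $n\cdot L$.

\emph{Step 2: the range in $\BL^2$.} We show that for suitable $\omega$ the operator $\mathcal L:L^2(0,T)\times L^2(I)\to\BL^2$ has closed range of finite codimension. If not, there are real unit vectors $\br_\nu\rightharpoonup0$ with $\mathcal L^*\br_\nu\to0$. Define $\xi_\nu\in L^2_{\rm loc}(\R)^{2m}$ by $\int g\cdot\xi_\nu=(\Gamma g,\br_\nu)$. We drop the index $\nu$, and write $|g|_{I'}$ for the upper limit of the $L^2(I')$ norms of a sequence $g$. The constants below depend neither on $\omega$ nor on the sequence. We have $|\xi|_{I'}\leqslant C_{I'}$ on every bounded interval, and $1\leqslant C|\xi|_{I_0}$ by ($\Gamma2$).

The first component of $\mathcal L^*\br_\nu\to0$ says that $\xi_{b_*}\to0$ in $L^2(0,T)$. By ($\Gamma3$), the convergence holds in $L^2_{\rm loc}$. Convolution with a bounded density is locally compact, so ($\Gamma1$) gives $N^0(z)^\top\xi\to0$ in $L^2_{\rm loc}$. By Cramer's rule,
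\begin{equation}\label{muxi}
\mu(z)\xi\to0\quad\text{in }L^2_{\rm loc}.
\end{equation}
Let $g$ be any finite linear combination of shifted components of $\xi$. Then $\mu(z)g\to0$, and \eqref{transfer} gives $|g|_{I'}\leqslant C_{I'}|g|_I$, with a constant independent of the combination. In particular, by \eqref{left},
\begin{equation}\label{below}
1\leqslant C\sum_{i=0}^K|O_i\xi|_I .
\end{equation}

By Lemma \ref{symbol}, the second component of $\mathcal L^*\br_\nu\to0$ says that
\[
\sum_{b,n}\psi_{b,n}\,(\alpha_b*y_1)(t+n\cdot L)\,\xi_b(t+n\cdot L)\to0\quad\text{in }L^2(I).
\]
Put $g_l=\sum_{i=0}^K(\mathrm il\omega)^{-i}O_i\xi$. Then \eqref{local} yields
\[
|\operatorname{Re}(e^{\mathrm il\omega t}g_l)|_{I_l}+|\operatorname{Im}(e^{\mathrm il\omega t}g_l)|_{\tilde I_l}\leqslant C\omega^{-K-1}.
\]
The factor $e^{\mathrm il\omega t}$ commutes with $\mu(z)$ up to an error of order $\eta$. With \eqref{muxi}, this gives $|\mu(z)(e^{\mathrm il\omega t}g_l)|_{I''}\leqslant C\eta|g_l|_I$. Apply \eqref{transfer} to the real and imaginary parts of $e^{\mathrm il\omega t}g_l$. We get
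\[
|g_l|_I\leqslant C\omega^{-K-1}+C\eta|g_l|_I .
\]
For small $\eta$ the last term is absorbed. The Vandermonde matrix $(l^{-i})$ is invertible, so $\omega^{-i}|O_i\xi|_I\leqslant C\omega^{-K-1}$ for all $i\leqslant K$. For large $\omega$ this contradicts \eqref{below}. We fix such an $\omega$.

\emph{Step 3: the range in $\DA$.} Let $s_0\in\R$ lie in the resolvent set of $\BA$. On $H^1_0(0,T)\times H^1_0(I)$ we have
\[
(\BA-s_0)\mathcal L(\varphi,y)=\mathcal L(\varphi',y')+2B(y_1',y)-s_0\mathcal L(\varphi,y).
\]
The pairs $(\varphi',y')$ fill a closed subspace of codimension two in $L^2$, and the last two terms are compact. By Step 2, the range of $\mathcal L$ in $\DA$ is closed. It is dense by Lemma \ref{dense}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Take a configuration that satisfies \eqref{G1} and (R1)--(R3). These conditions hold almost everywhere and do not involve $T$. Let $T>2\ell$, and take $I$ and $y_1$ from Proposition \ref{pump}.

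Write the injection at $v_*$ as the affine function compatible with $\bv_0$ at time $0$ and with $\bv_1$ at time $T$, plus some $\phi\in H^1_0(0,T)$. The right-hand side of \eqref{dev} is analytic near zero as a map from $\mathbf X_T$ to $H^1(0,T;\BL^2)$. By Lemma \ref{basic}(c) and the implicit function theorem, small data give a classical solution with $q>0$ that depends analytically on them. Hence
\[
\mathcal E(\bv_0,\bv_1,\phi)=e^{-T\BA}(\bv(T)-\bv_1)\in\DA
\]
is analytic near $(\ve,\ve,0)$. It vanishes there, and its derivative with respect to $\phi$ is $\phi\mapsto\Gamma(\phi\es)$.

For $y\in H^1_0(I)$, Lemma \ref{flat} shows that $R^y$ and $\Delta*y$ vanish outside $(0,T)$. So in the direction $\phi=\Delta*y$ the linear term of $\mathcal E$ is zero and the quadratic term is $B(y,y)$. Define
\[
F_\delta(\varphi,y)=\delta^{-2}\mathcal E(\bv_0,\bv_1,\ \delta\,\Delta*y+\delta^2\varphi),\qquad F(\varphi,y)=\Gamma(\varphi\es)+B(y,y).
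\]
Let $r\leqslant\vartheta\delta^2$ with $\vartheta\leqslant1$. Taylor's formula gives, uniformly on bounded sets,
\[
\|F_\delta-F\|\leqslant C_1\vartheta+O(\delta),\qquad\|F_\delta'-F'\|=O(\delta),
\]
where $C_1$ depends only on the first derivative of $\mathcal E$ at the base point.

The derivative $F'(\varphi,y)$ does not depend on $\varphi$, and it equals $\mathcal L$ at $y=y_1$. Let $\mathcal M$ be a bounded right inverse of $\mathcal L$. We can choose $\varrho>0$, independent of $\varphi_1$, such that
\[
\|\mathrm{Id}-F'((\varphi_1,y_1)+\mathcal M\br)\,\mathcal M\|\leqslant\tfrac14\qquad\text{for }\|\br\|_{\DA}\leqslant\varrho .
\]
Then use Lemma \ref{dense} to fix $\varphi_1$ with $\|F(\varphi_1,y_1)\|\leqslant\varrho/4$, and fix $\vartheta$ with $C_1\vartheta\leqslant\varrho/8$. For small $\delta$, the map
\[
\br\mapsto\br-F_\delta((\varphi_1,y_1)+\mathcal M\br)
\]
is a $\frac12$-contraction of the closed ball of radius $\varrho$ into itself. Its fixed point is a zero of $F_\delta$, so it gives $\bv(T)=\bv_1$. The control and the state deviate from their steady values by $O(\delta)$. Taking $\delta=\sqrt{r/\vartheta}$ for $r>0$ proves \eqref{cost}; the case $r=0$ is trivial. \qed

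\section{Optimality of time and cost, and the optimal control problem}\label{s:opt}

\subsection{Proof of Theorem \ref{lower}}

No condition on the configuration is used here. For $K\in\mathbb N$, let $\mathcal R_K$ be the set of final states of the solutions with $\|\Phi\|_{H^1}+\|\bv\|_{\mathbf X_T}\leqslant K$ and $p\geqslant1/K$. It suffices to show that each $\mathcal R_K$ is nowhere dense.

\emph{Step 1: reduction to linear operators.} The friction term is $C^1$ on $\{p>0\}$. So $\partial_tR$ solves \eqref{waves} with $f=0$, $g=\pm2\Phi'\es$, a fixed initial value, and coefficients $\mathfrak m=(m_b,\tilde m_b)$ that are continuous functions of $\bv$. Since $\mathbf X_T$ embeds compactly into the continuous functions, these coefficients lie in a uniformly compact set $\mathfrak M$.

Let $\mathcal I_{\mathfrak m}:L^2(0,T)\to\BL^2$ send an injection on $b_*$ to the final state, for zero initial data. Let $\mathcal B$ be the ball of radius $2K$ in $L^2(0,T)$. The sum $(\partial_t+\partial_x)R_b$ is a continuous function of $x$ and $\bv$. By Lemma \ref{basic}(a), there is therefore a compact set $\mathcal K\subset\BL^2$ with
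\begin{equation}\label{cover}
\partial_xR(T)\in\mathcal K+\bigcup_{\mathfrak m\in\mathfrak M}\mathcal I_{\mathfrak m}(\mathcal B)\qquad\text{for all states in }\mathcal R_K .
\end{equation}

\emph{Step 2: discretization.} If $\tilde m_b=0$, each component of $\mathcal I_{\mathfrak m}\varphi$ is a finite sum of terms $\lambda(x)\varphi(T-n\cdot L-x)$. Here $\lambda$ is continuous and $\varphi$ is extended by zero. The coupling through $\tilde m_b$ produces a negligible source, so it adds only a compact operator.

By Dirichlet's theorem there is a sequence $\eps\to0$ along which the distances of $T/\eps$ and of all $L_k/\eps$ to $\Z$ tend to zero. Let $\Pi'_\eps$ be the orthogonal projection of $L^2(0,T)$ onto the step functions of the grid $\eps\Z$. Let $V_\eps\subset\BL^2$ consist of the vectors whose components have mean zero, are constant on the grid cells contained in $(0,L_b)$, and vanish elsewhere. Let $\Pi_\eps$ be the orthogonal projection onto $V_\eps$. Then, for each $\mathfrak m$,
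\begin{equation}\label{grid}
\|\Pi_\eps\,\mathcal I_{\mathfrak m}(\mathrm{Id}-\Pi_\eps')\|\to0 .
\end{equation}
For the compact part this follows from the strong convergence $\Pi_\eps'\to\mathrm{Id}$. For the other terms, pass to adjoints. They multiply a step function by a continuous function and move its grid to within $o(\eps)$ of $\eps\Z$. The result is a step function on $\eps\Z$, up to a uniform relative error $o(1)$ in $L^2$.

\emph{Step 3: comparison of volumes.} Fix $\vartheta\in(T/(2\ell),1)$ and $\varrho>0$ with $9\varrho^{1-\vartheta}<1$. Put $D=\dim V_\eps$. Then $D\geqslant2\ell/\eps-4m$, so the rank of $\Pi'_\eps$ is at most $\vartheta D$ for small $\eps$.

Suppose that the closure of $\mathcal R_K$ has an interior point. We perturb it by functions that vanish at all vertices. It follows that the closure of the set in \eqref{cover} contains a translate of $\delta\mathcal B_0$ for some $\delta>0$, where $\mathcal B_0$ is the unit ball of the vectors with mean-zero components. By compactness, $\mathcal B_0$ lies within distance $\varrho$ of a union of finitely many sets $\br_i+\delta^{-1}\mathcal I_{\mathfrak m_i}(\mathcal B)$, $1\leqslant i\leqslant i_0$.

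Apply $\Pi_\eps$ and use \eqref{grid}. The unit ball of $V_\eps$ lies within distance $2\varrho$ of $i_0$ affine subspaces of dimension at most $\vartheta D$. It is therefore covered by $i_0(3/\varrho)^{\vartheta D}$ balls of radius $3\varrho$. Comparing volumes gives $1\leqslant i_0(9\varrho^{1-\vartheta})^D$, which fails as $\eps\to0$. \qed

\subsection{Proof of Proposition \ref{example}}

\emph{A necessary condition.} Assume \eqref{G1}, and suppose that $\varphi\mapsto\Gamma(\varphi\es)$ maps $H^1_0(0,T)$ onto $\DA$. This is the case if the linearized system is exactly controllable in time $T$. Then for every $g\in H^1_0(0,T)^{2m}$ there is $\varphi$ with $\Gamma(g-\varphi\es)=0$. The corresponding solution vanishes outside $(0,T)$. Its Cauchy data $\bc$ satisfy
\[
g=N*\bc+\varphi\es,\qquad\|\bc\|_{H^1}+\|\varphi\|_{H^1}\leqslant C\|g\|_{H^1}.
\]
Take $g=\chi(t)e^{\mathrm i\omega t}\zeta$ with a nonnegative bump $\chi$ and $\zeta\in\C^{2m}$. Evaluate the Laplace transforms at $s=\sigma+\mathrm i\omega$, with $\sigma\in\R$ fixed. Then $\hat g(s)=\hat\chi(\sigma)\zeta$, while an integration by parts shows that $\hat\bc(s)$ and $\hat\varphi(s)$ stay bounded as $\omega\to\infty$. Also $\hat N(s)-N^0(e^{-sL})\to0$. By Kronecker's theorem,
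\begin{equation}\label{necessary}
\operatorname{rank}[N^0(z),\es]=2m\quad\text{whenever } |z_k|=e^{-\sigma L_k}\text{ for all }k .
\end{equation}

\emph{The network.} An entry pipe leads to a junction $v_1$, and an exit pipe leaves a junction $v_2$. Three branches run from $v_1$ to $v_2$: the pipe $e_1$, the pipes $e_2,e_3$ in series, and the pipes $e_4,e_5$ in series. Let $a_2=3a_3$ and $a_4=3a_5$.

We use the variables \eqref{lossless} and the equations \eqref{ode} with $w=1$ and $r_k=0$. The first branch carries a nonzero solution with $U=0$ at both ends if $\tilde z_1=1$. The second does so if $a_2\coth\sigma_2+a_3\coth\sigma_3=0$, that is, if
\[
\tilde z_3^{\,2}=\frac{2+\tilde z_2^{\,2}}{1+2\tilde z_2^{\,2}} .
\]
On the circle $|\tilde z_2|^2=4$, the modulus of the right-hand side takes all values in $[2/7,2/3]$. So the equation can be solved with $|\tilde z_2|^2=4$ and $|\tilde z_3|^2=1/2$. This remains true after small changes of these moduli and of the $a_k$. The third branch is treated in the same way.

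For $\sigma=-\delta_1/L_1$, the moduli in \eqref{necessary} correspond to $|\tilde z_k|^2=\exp(2L_k\delta_1/L_1-2\delta_k)$. The $\delta_k$ do not depend on the lengths when $(a,j,\pi,h)$ is fixed, and they exceed $1$ if the flows $j$ are small. We can thus choose $L_2,\dots,L_5$ so that the squared moduli are $4,\frac12,4,\frac12$.

For all nearby configurations, suitable phases give a solution on each of the three branches. A nontrivial combination of these balances the fluxes at $v_1$ and at $v_2$. Extended by zero, it is hidden at $v_*$. Hence \eqref{necessary} fails for almost every configuration in an open set, whatever $T$ is.

\emph{The cost.} Suppose that every target in $\ve+\DA$ at distance $r$ could be reached from $\ve$ with $\|\varphi\|_{H^1}=o(\sqrt r)$. The nonlinear and the linearized final states then differ by $O(\|\varphi\|^2_{H^1})=o(r)$. Fix a small $r$. Every unit vector of $\DA$ is then within distance $\frac12$ of the image of a fixed ball under the linearized input map. By iteration this map is onto, which we have just excluded. \qed

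\subsection{Proof of Corollary \ref{optimal}}

By \eqref{cost}, the feasible set is nonempty for small $r$. Along a minimizing sequence, the controls are bounded in $H^1$. The boxes bound the coefficients in the equation for $\partial_t\bv$, so Lemma \ref{basic}(a) bounds the states in $\mathbf X_T$.

Along a subsequence, the controls converge weakly in $H^1$ and the states converge uniformly. The limit solves the system along characteristics and satisfies all constraints. Its friction term lies in $H^1(0,T;\BL^2)$, so it is a classical solution by Lemma \ref{basic}(c). Weak lower semicontinuity of the objective shows that it is a minimizer. \qed

\end{document}
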